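\documentclass[a4paper,10pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[top=3cm,bottom=3.2cm,left=3.2cm,right=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{indentfirst}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\be}{\bm{e}}
\newcommand{\one}{\bm{1}}
\newcommand{\zero}{\bm{0}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\LZ}{\widehat{Z}}
\newcommand{\KG}{\mathsf{K}_{\Gamma}}
\newcommand{\Ld}{L^1_d(\mathbf{P})}
\newcommand{\EX}{E^{d}_{\bX}(\alpha)}
\newcommand{\oo}[1]{\mathopen{]}#1\mathclose{[}}
\renewcommand{\theta}{\vartheta}
\renewcommand{\phi}{\varphi}
\renewcommand{\rho}{\varrho}
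\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\bE}{\mathbf{E}}
\DeclareMathOperator{\Vol}{\mathbf{Vol}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\textbf{Sharp upper bounds for expectile volumes\\ and expectile-based measures of inequality}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{description}
\item[Abstract.] The expectile-based inequality indices of Cascos and Tarsia come with two upper bounds for the volume of a multivariate expectile region. One involves the mean distance to the mean, and the other, for nonnegative vectors, the product of the marginal means. We prove a single affine invariant inequality that strengthens both, for every integrable random vector, in every dimension and at every level $\alpha\in\oo{0,1/2}$. It bounds the volume by a linear combination of the volumes of the lift zonoid and of the centred zonoid, and it implies every valid upper bound of this form. As a consequence, the original indices stay bounded away from $1$ in dimension at least two. We find the constant that makes their range exactly $[0,1[$ and show that the renormalized indices never exceed the volume of the Lorenz zonoid, which in dimension one is the Gini index. For $d$ nonnegative attributes with given positive means and $n>d$ individuals, we determine the largest expectile volume and all allocations that attain it.

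\item[Key words.] Expectile regions, lift zonoid, Gini index, Brunn--Minkowski inequality, inequality indices.

\item[AMS subject classifications.] 60E15, 52A40, 62H05, 62P20.
\end{description}

\section*{Introduction}

Measuring inequality by the size of a convex set is an idea as old as the Gini index, which is twice the area between the Lorenz curve and the diagonal. For several attributes, the corresponding sets are the Lorenz zonoid and the lift zonoid of Koshevoy and Mosler (see~\cite{KM96,KM97,KM98}). The volume of a zonoid is an expected absolute determinant (see~\cite{Vitale}), so these constructions are closely related to the measures of scatter based on random simplices in~\cite{Oja}.

Expectiles, introduced in~\cite{NP} and studied as risk measures in~\cite{BKMR}, generate a second family of convex sets. On the line these are the inter-expectile intervals, whose lengths serve as measures of variability (see~\cite{BFWW,EK}). In particular, \cite[Theorem~14]{EK} compares the lengths with the mean absolute deviation from above and from below. In higher dimensions one obtains the expectile regions of~\cite{GM,DP,CO}; their place in convex geometry is described in~\cite{MT}.

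Cascos and Tarsia~\cite{CT} recently defined inequality indices by integrating the volumes of these regions over all levels. Their quantitative theory rests on two estimates. The first, \cite[Proposition~5.2]{CT}, encloses the region of a nonnegative vector in a box and fixes the normalization of the indices. The second, \cite[Proposition~5.3]{CT}, uses Urysohn's inequality to bound the volume in terms of the mean distance to the mean. Neither estimate dominates the other. The normalization is shown there to be sharp for the triangular weight in dimension one, while sharpness in higher dimensions is not addressed. We know of no better general bounds in the literature.

This paper derives both estimates from one stronger inequality. Let $\bX$ be an integrable random vector in $\R^d$, let $G(\bX)$ be the volume of its lift zonoid, and let $A(\bX)$ be the volume of the zonoid of $\bX-\bE[\bX]$. Theorem~\ref{thm:main} shows that the expectile region at level $\alpha\in\oo{0,1/2}$ satisfies
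\[
\Vol_d\big[\EX\big]\le\Big(\frac{1-2\alpha}{\alpha}\Big)^{d}
\Big\{G(\bX)+\frac{r+\dots+r^d}{d}\,\big(A(\bX)-G(\bX)\big)\Big\},
\qquad r=\frac{\alpha}{1-\alpha}.
\]
Every upper bound that is linear in $G$ and $A$ and valid for all $\bX$ follows from this one. For nonnegative vectors, it replaces the factor $(1+r)^d$ of~\cite{CT} by the optimal factor $1+r+\dots+r^d$, and at the same time it replaces the product of the means by the smaller quantity $G(\bX)$. We also give a lower bound, whose constant we show to be optimal only for $d=1$. In that case the two bounds improve both sides of~\cite[Theorem~14]{EK}.

Integration over $\alpha$ gives the exact range of the indices of~\cite{CT} and a sharp comparison with the volume of the Lorenz zonoid. A separate, combinatorial argument gives the optimal constants, relative to $G$ and to the product of the means, for a population of fixed size $n>d$.

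The starting point of the proofs is the known dual representation of expectiles (see~\cite{BKMR,CO,MT}), which exhibits each expectile region as a projective image of the lift zonoid. The main new step is a convex order comparison for the lower boundary of the lift zonoid, obtained from the Brunn--Minkowski inequality. We also use the classical cone argument of Rogers and Shephard~\cite{RS} and, for finite populations, a way of counting simplices that appears in~\cite{Welzl,GY}.

Section~\ref{sec:prelim} collects the geometric background. Section~\ref{sec:bounds} proves the main inequality and its optimality. Section~\ref{sec:indices} applies it to star-shaped sets and inequality indices, and Section~\ref{sec:finite} treats finite populations. Section~\ref{sec:conclusions} lists the questions that remain open. One technical proof is given in Appendix~\ref{sec:appendix}.

\section{Expectile regions and lift zonoids}
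\label{sec:prelim}

In this section we introduce the three volumes to be compared and describe them through a single convex function. The material is essentially known. Standard facts on convex bodies can be found in~\cite{Schneider}.

\subsection{Preliminaries and notation}

We work on an atomless probability space and write $\Ld$ for the integrable random vectors in $\R^d$, $d\ge1$. A vector is \emph{full-dimensional} if its law is not concentrated on an affine hyperplane. Lebesgue measure on $\R^d$ is denoted by $\Vol_d$, the canonical basis by $\be_1,\dots,\be_d$, and its sum by $\one$.

If $C\subset\R^d$ is a convex body with $\zero$ in its interior, its radial function is $\rho_C(\bu)=\max\{t:t\bu\in C\}$, and $\Vol_d[C]=\frac1d\int_{\Sph}\rho_C(\bu)^d\,d\bu$. For $d=1$ the sphere carries the counting measure. A concave function $\ell\colon C\to\R_+$ satisfies $\ell(t\bu)\ge\ell(\zero)(1-t/\rho_C(\bu))$ for $0\le t\le\rho_C(\bu)$. Integration in polar coordinates gives the cone inequality (cf.~\cite{RS})
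\begin{equation}
\label{eq:cone}
\int_C\ell(\bz)\,d\bz\ge\frac{\ell(\zero)}{d+1}\Vol_d[C],
\end{equation}
with equality if $\ell$ decreases linearly to $0$ along every radius of $C$.

The expectile $e_Y(\beta)$ of an integrable random variable $Y$ at level $\beta\in\oo{0,1}$ is the unique solution $e$ of $\beta\bE[(Y-e)_+]=(1-\beta)\bE[(Y-e)_-]$. For $\bX\in\Ld$ and $0<\alpha\le1/2$, the \emph{expectile region} is
\[
\EX=\bigcap_{\bu\in\Sph}\big\{\bz\in\R^d:\langle\bz,\bu\rangle\le e_{\langle\bX,\bu\rangle}(1-\alpha)\big\}.
\]
For $d=1$ it is the interval $[e_X(\alpha),e_X(1-\alpha)]$. With a level $\alpha\in\oo{0,1/2}$ we always associate the numbers
\begin{equation}
\label{eq:param}
\gamma=\frac{1-2\alpha}{\alpha},\qquad
r=\frac{\alpha}{1-\alpha}=\frac1{1+\gamma},\qquad
\theta=\int_0^1\frac{ds}{(1+\gamma s)^{d+1}}=\frac{1-r^d}{d\gamma}=\frac{r+\dots+r^d}{d}.
\end{equation}
Thus $0<\theta<1$. We also set
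\[
\mathsf{C}_d(\alpha)=\gamma^d(1+d\theta)=\gamma^d(1+r+\dots+r^d).
\]

In this notation, Propositions~5.2 and~5.3 of~\cite{CT} state that
\begin{align}
\Vol_d\big[\EX\big]&\le\gamma^d(1+r)^d\prod_{j=1}^d\bE[X_j]\qquad\text{if $\bX$ takes values in $\R^d_+$},\label{eq:CT1}\\
\Vol_d\big[\EX\big]&\le\KG(d)\,\gamma^d\,\bE\big[\|\bX-\bE[\bX]\|\big]^d.\label{eq:CT2}
\end{align}
Here $\KG(d)$ is the volume of a ball of radius $\bE[\langle\bm U,\be_1\rangle_+]$, with $\bm U$ uniform on $\Sph$. Explicitly, $\KG(1)=1$ and $\KG(d)=2\,\Gamma(\frac d2)^{d-1}/\big(d\,(d-1)^d\,\Gamma(\frac{d-1}2)^d\big)$ for $d\ge2$.

\subsection{Two affine measures of dispersion}

The \emph{zonoid} and the \emph{lift zonoid} of $\bX\in\Ld$ are
\[
Z(\bX)=\big\{\bE[g\bX]:0\le g\le1\big\},\qquad
\LZ(\bX)=\big\{(\bE[g],\bE[g\bX]):0\le g\le1\big\},
\]
where $g$ ranges over random variables. Both sets are compact and convex, and $Z(\bX)$ has support function $\bu\mapsto\bE[\langle\bX,\bu\rangle_+]$; see~\cite{KM98}. Let $\bX^0,\dots,\bX^d$ be independent copies of $\bX$. The formula $\Vol_d[Z(\bX)]=\bE[|\det(\bX^1,\dots,\bX^d)|]/d!$ of~\cite{Vitale}, applied to $(1,\bX)$ and to $\bX-\bE[\bX]$, gives
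\begin{align*}
G(\bX)&:=\Vol_{d+1}\big[\LZ(\bX)\big]=\frac1{d+1}\bE\big[\Vol_d[\conv\{\bX^0,\dots,\bX^d\}]\big],\\
A(\bX)&:=\Vol_d\big[Z(\bX-\bE[\bX])\big]=\bE\big[\Vol_d[\conv\{\bE[\bX],\bX^1,\dots,\bX^d\}]\big].
\end{align*}
For $d=1$, $G$ is half the Gini mean difference and $A$ is the mean absolute deviation. Like the expectile volume, $G$ and $A$ are translation invariant, are multiplied by $|\det T|$ under a linear map $T$ of $\R^d$, and vanish if $\bX$ is not full-dimensional. Otherwise they are positive.

These quantities are controlled by the moments in~\eqref{eq:CT1} and~\eqref{eq:CT2}. If $\bX$ is nonnegative, then $\LZ(\bX)\subseteq[0,1]\times\prod_j[0,\bE[X_j]]$, so that
\begin{equation}
\label{eq:box}
G(\bX)\le\prod_{j=1}^d\bE[X_j].
\end{equation}
By Urysohn's inequality, a ball has the largest volume among compact convex sets of given mean width. Averaging the support function of $Z(\bY)$ over the sphere, as in~\cite{CT}, therefore gives
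\begin{equation}
\label{eq:urysohn}
\Vol_d[Z(\bY)]\le\KG(d)\,\bE\big[\|\bY\|\big]^d,\qquad\bY\in\Ld,
\end{equation}
with equality if $\bY$ is spherically symmetric.

\subsection{Projective representation of expectile regions}

The next statement is a form of the dual representation of expectiles; see~\cite{BKMR,CO} and \cite[Example~2.7 and Corollary~3.5]{MT}. We include its short proof.

\begin{proposition}
\label{prop:dual}
Let $\bX\in\Ld$ and $\alpha\in\oo{0,1/2}$. Then
\begin{equation}
\label{eq:dual}
\EX=\Big\{\frac{\bE[\bX]+\gamma\bz}{1+\gamma s}:(s,\bz)\in\LZ(\bX)\Big\}.
\end{equation}
\end{proposition}

\begin{proof}
The right-hand side is compact and convex, because a projective map with positive denominator sends segments to segments. Let $Y=\langle\bX,\bu\rangle$ and $e=e_Y(1-\alpha)$. The equation defining $e$ is equivalent to
\[
e-\bE[Y]=\gamma\bE[(Y-e)_+]=\gamma\max_{0\le g\le1}\bE[g(Y-e)].
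\]
Hence $\bE[Y]+\gamma\bE[gY]\le e\,(1+\gamma\bE[g])$ for all $g$, with equality for the indicator of $\{Y>e\}$. The support function of the right-hand side of~\eqref{eq:dual} at $\bu$ is therefore $e$.
\end{proof}

Suppose now that $\bX$ is centred and full-dimensional. Then $Z=Z(\bX)$ is a convex body with $Z=-Z$. We define the \emph{lower profile} of $\bX$ by
\[
\phi(\bz)=\min\big\{s:(s,\bz)\in\LZ(\bX)\big\},\qquad\bz\in Z.
\]
It is a lower semicontinuous convex function with values in $[0,1]$. It vanishes at $\zero$ and nowhere else, since $\bE[g]=0$ forces $g=0$ almost surely. Replacing $g$ by $1-g$ shows that $\LZ(\bX)$ is invariant under $(s,\bz)\mapsto(1-s,-\bz)$. Its fibre over $\bz$ is thus the interval $[\phi(\bz),1-\phi(-\bz)]$, and consequently
\begin{equation}
\label{eq:profile}
\phi(\bz)+\phi(-\bz)\le1,\qquad A(\bX)-G(\bX)=2\int_Z\phi(\bz)\,d\bz.
\end{equation}
The last integral is positive. Applying also~\eqref{eq:cone} to $\ell(\bz)=1-\phi(\bz)-\phi(-\bz)$, we obtain, for every full-dimensional $\bX\in\Ld$,
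\begin{equation}
\label{eq:ratio}
G(\bX)<A(\bX)\le(d+1)\,G(\bX).
\end{equation}

\section{Volume bounds for multivariate expectile regions}
\label{sec:bounds}

We first bound the expectile volume by the integral of a convex function of the lower profile. We then estimate this integral in terms of $G$ and $A$, and finally show that the resulting coefficients are optimal.

\subsection{A radial estimate and a comparison principle}

\begin{proposition}
\label{prop:radial}
Let $\bX\in\Ld$ be centred and full-dimensional, with zonoid $Z$ and lower profile $\phi$. Then, for $\alpha\in\oo{0,1/2}$,
\[
2^d(1-2\alpha)^d\,\Vol_d[Z]\le\Vol_d\big[\EX\big]\le\gamma^d\int_Z\frac{d\bz}{(1+\gamma\phi(\bz))^{d+1}}.
\]
\end{proposition}

\begin{proof}
Write $K=\EX$. By Proposition~\ref{prop:dual},
\begin{equation}
\label{eq:rhoK}
\rho_K(\bu)=\max_{0\le t\le\rho_Z(\bu)}\frac{\gamma t}{1+\gamma\phi(t\bu)},\qquad\bu\in\Sph.
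\end{equation}
Fix $\bu$, let $t_0>0$ be a maximizer, and put $c=\phi(t_0\bu)/t_0$. Convexity and $\phi(\zero)=0$ give $\phi(t\bu)\le ct$ on $[0,t_0]$. Therefore
\[
\int_0^{\rho_Z(\bu)}\frac{\gamma^d\,t^{d-1}\,dt}{(1+\gamma\phi(t\bu))^{d+1}}
\ge\int_0^{t_0}\frac{\gamma^d\,t^{d-1}\,dt}{(1+\gamma ct)^{d+1}}
=\frac1d\Big(\frac{\gamma t_0}{1+\gamma ct_0}\Big)^d=\frac{\rho_K(\bu)^d}{d}.
\]
Integration over the sphere proves the upper bound.

For the lower bound, take $t=\rho_Z(\bu)=\rho_Z(-\bu)$ in~\eqref{eq:rhoK}, for both $\bu$ and $-\bu$. The function $s\mapsto(1+\gamma s)^{-d}$ is convex and decreasing, and $\phi(t\bu)+\phi(-t\bu)\le1$. Hence
\[
\frac{\rho_K(\bu)^d+\rho_K(-\bu)^d}{2}\ge\Big(\frac{\gamma}{1+\gamma/2}\Big)^d\rho_Z(\bu)^d=2^d(1-2\alpha)^d\rho_Z(\bu)^d,
\]
and we integrate again.
\end{proof}

The following result is the core of the argument. It says that the value of $\phi$ at a uniform point of $Z$ is dominated, in the convex order, by the mixture of a point mass at $0$ and the uniform law on $[0,1]$ that has the same mean.

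\begin{proposition}
\label{prop:comparison}
Let $Z\subset\R^d$ be a convex body with $Z=-Z$. Let $\phi\colon Z\to[0,1]$ be convex and lower semicontinuous, with $\phi(\bz)+\phi(-\bz)\le1$ on $Z$. Then
\[
\int_Z(\phi(\bz)-x)_+\,d\bz\le(1-x)^2\int_Z\phi(\bz)\,d\bz,\qquad x\in[0,1].
\]
\end{proposition}

\begin{proof}
Put $M(s)=\Vol_d[\{\phi>s\}]$ and $H(x)=\int_x^1M(s)\,ds=\int_Z(\phi-x)_+$. We have to show that $H(x)\le(1-x)^2H(0)$.

For $s,t\in[0,1]$, consider the compact convex set
\[
P(s,t)=\{\bz\in Z:\phi(\bz)\le s,\ \phi(-\bz)\le t\}.
\]
Given $\lambda\in[0,1]$, let $s'=\lambda s+(1-\lambda)t$ and $t'=\lambda t+(1-\lambda)s$. By the convexity of $\phi$,
\[
\lambda P(s,t)+(1-\lambda)P(t,s)\subseteq P(s',t').
\]
Since $P(t,s)=-P(s,t)$, the Brunn--Minkowski inequality yields $\Vol_d[P(s',t')]\ge\Vol_d[P(s,t)]$. This is also trivially true if $P(s,t)$ is empty. When $s+t\ge1$, the sets $\{\bz:\phi(\bz)>s\}$ and $\{\bz:\phi(-\bz)>t\}$ are disjoint, so that $\Vol_d[P(s,t)]=\Vol_d[Z]-M(s)-M(t)$. The same holds for $(s',t')$, as $s'+t'=s+t$. Thus
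\begin{equation}
\label{eq:M}
M(s')+M(t')\le M(s)+M(t)\qquad\text{whenever }s+t\ge1.
\end{equation}

We use~\eqref{eq:M} in two ways. First, the case $s+t=1$ shows that $N(s)=M(s)+M(1-s)$ is nonincreasing on $[0,1/2]$. Since $H(0)=\int_0^{1/2}N(s)\,ds$, it follows that
\begin{equation}
\label{eq:N}
M(1/2)\le H(0),\qquad\int_x^{1/2}N(s)\,ds\le(1-2x)\,H(0)\quad\text{for }x\in[0,1/2].
\end{equation}
Second, the case $\lambda=1/2$ shows that $M$ is midpoint convex on $[1/2,1]$. As $M(1)=0$, we get $M(s)\le2(1-s)M(1/2)$ for dyadic $s\in[1/2,1]$. Because $M$ is nonincreasing, this extends to all $s\in[1/2,1]$.

For $x\ge1/2$, integration and~\eqref{eq:N} give $H(x)\le(1-x)^2M(1/2)\le(1-x)^2H(0)$. For $x<1/2$, we apply this bound at $1-x$ and use~\eqref{eq:N} once more:
\[
H(x)=\int_x^{1/2}N(s)\,ds+H(1-x)\le(1-2x)H(0)+x^2H(0)=(1-x)^2H(0).\qedhere
\]
\end{proof}

\subsection{The main inequality}

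\begin{theorem}
\label{thm:main}
Let $\bX\in\Ld$ be full-dimensional and let $\alpha\in\oo{0,1/2}$. Then, with $\gamma$ and $\theta$ as in~\eqref{eq:param},
\begin{equation}
\label{eq:main}
2^d(1-2\alpha)^d\,A(\bX)\le\Vol_d\big[\EX\big]<\gamma^d\big\{(1-\theta)\,G(\bX)+\theta\,A(\bX)\big\}.
\end{equation}
If $\bX$ is not full-dimensional, all three expressions are zero.
\end{theorem}

\begin{proof}
The last assertion was noted in Section~\ref{sec:prelim}. For~\eqref{eq:main} we may assume that $\bX$ is centred, and we write $G$, $A$ for $G(\bX)$, $A(\bX)$. The lower bound is contained in Proposition~\ref{prop:radial}.

Let $f(s)=(1+\gamma s)^{-d-1}$. Then $f''>0$, and Taylor's formula reads
\begin{equation}
\label{eq:taylor}
f(s)=1+f'(0)\,s+\int_0^1f''(x)(s-x)_+\,dx,\qquad s\in[0,1].
\end{equation}
Integrating over $s\in[0,1]$, we find $f'(0)+\int_0^1f''(x)(1-x)^2\,dx=2(\theta-1)$.

Let $\phi$ be the lower profile and $H(x)=\int_Z(\phi-x)_+$. By~\eqref{eq:profile}, Proposition~\ref{prop:comparison} applies and $2H(0)=A-G$. Since $\phi>0$ almost everywhere, the right derivative of $H$ at $0$ is $-A$, which is smaller than $-2H(0)$. The inequality $H(x)\le(1-x)^2H(0)$ is therefore strict for all small $x>0$. Substituting $s=\phi(\bz)$ in~\eqref{eq:taylor} and integrating over $Z$, we conclude that
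\[
\int_Zf(\phi(\bz))\,d\bz=A+f'(0)H(0)+\int_0^1f''(x)H(x)\,dx<A+2(\theta-1)H(0)=(1-\theta)G+\theta A.
\]
Proposition~\ref{prop:radial} now gives the upper bound.
\end{proof}

By~\eqref{eq:ratio}, the right-hand side of~\eqref{eq:main} is at most $\mathsf{C}_d(\alpha)G(\bX)$ and is strictly smaller than $\gamma^dA(\bX)$. Together with~\eqref{eq:box} and~\eqref{eq:urysohn}, this gives the next statement, which contains both~\eqref{eq:CT1} and~\eqref{eq:CT2}.

\begin{corollary}
\label{cor:main}
Let $\bX\in\Ld$ be full-dimensional and let $\alpha\in\oo{0,1/2}$. Then
\begin{gather}
2^d(1-2\alpha)^d\,G(\bX)<\Vol_d\big[\EX\big]<\mathsf{C}_d(\alpha)\,G(\bX),\label{eq:gini}\\
\Vol_d\big[\EX\big]<\gamma^dA(\bX)\le\KG(d)\,\gamma^d\,\bE\big[\|\bX-\bE[\bX]\|\big]^d.\label{eq:mad}
\end{gather}
If, in addition, $\bX$ is nonnegative, then
\begin{equation}
\label{eq:means}
\Vol_d\big[\EX\big]<\gamma^d\,(1+r+\dots+r^d)\prod_{j=1}^d\bE[X_j].
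\end{equation}
\end{corollary}

\begin{remark}
The constant in~\eqref{eq:means} is smaller than the one in~\eqref{eq:CT1} for every $d\ge2$. Their ratio is at most $(1-\alpha)^{d+1}/(1-2\alpha)$, so at a fixed level it decays exponentially in $d$. Moreover, by~\eqref{eq:gini}, the expectile volume is equivalent to $G$ up to constants depending only on $d$ and $\alpha$. For $d\ge2$, neither~\eqref{eq:CT1} nor~\eqref{eq:CT2} can be reversed in this way, as laws concentrated on a line show.
\end{remark}

\begin{remark}
For a non-degenerate integrable random variable $X$ with an independent copy $X'$, Theorem~\ref{thm:main} reads
\[
2(1-2\alpha)\,A\le e_X(1-\alpha)-e_X(\alpha)<\frac{1-2\alpha}{\alpha(1-\alpha)}\Big\{\frac{1-2\alpha}{2}\bE\big[|X-X'|\big]+\alpha A\Big\},
\]
where $A=\bE[|X-\bE[X]|]$. Both sides are strictly better than the bounds $\frac{1-2\alpha}{1-\alpha}A$ and $\frac{1-2\alpha}{\alpha}A$ of~\cite[Theorem~14]{EK}. The lower bound is attained when $X=\pm1$ with equal probabilities, since then $e_X(1-\alpha)=1-2\alpha$.
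\end{remark}

\subsection{Extremal geometry for rare outcomes}

The two-point laws of~\cite[Section~4.2]{CT} put a large value on an event of small probability. The same device, applied to suitable random vectors, shows that the upper bound in~\eqref{eq:main} is asymptotically attained at both ends of the range~\eqref{eq:ratio} of $A/G$, and at every ratio between $2$ and $d+1$.

\begin{proposition}
\label{prop:sharp}
Let $\tau\in\{1\}\cup[2,d+1]$. There are full-dimensional vectors $\bX_k\in\Ld$ such that $G(\bX_k)\to1$, $A(\bX_k)\to\tau$ and, for every $\alpha\in\oo{0,1/2}$,
\[
\Vol_d\big[E^d_{\bX_k}(\alpha)\big]\longrightarrow\gamma^d\,(1-\theta+\theta\tau).
\]
For $\tau=1$ the vectors can be chosen spherically symmetric. For $\tau=d+1$ they can be chosen nonnegative with mean $\one$.
\end{proposition}

\begin{proof}
Take $\bY\in\Ld$ with mean $\bv$. Let $\bY_\epsilon=B_\epsilon\bY/\epsilon$, where $B_\epsilon$ is an independent Bernoulli variable with mean $\epsilon\in\oo{0,1}$. Then $\bE[\bY_\epsilon]=\bv$, and
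\[
\LZ(\bY_\epsilon)=[0,1-\epsilon]\times\{\zero\}+\{(\epsilon s,\bz):(s,\bz)\in\LZ(\bY)\}\longrightarrow[0,1]\times Z(\bY)
\]
in the Hausdorff metric as $\epsilon\downarrow0$. The centred zonoid is the image of the lift zonoid under $(s,\bz)\mapsto\bz-s\bv$, and the expectile region is its image under the map in~\eqref{eq:dual}. These maps are continuous and do not depend on $\epsilon$. Since volume is continuous on compact convex sets,
\begin{equation}
\label{eq:limits}
\begin{gathered}
G(\bY_\epsilon)\to G_0:=\Vol_d[Z(\bY)],\qquad A(\bY_\epsilon)\to A_0:=\Vol_d\big[Z(\bY)+[\zero,-\bv]\big],\\
\Vol_d\big[E^d_{\bY_\epsilon}(\alpha)\big]\to\Vol_d[K_0],\qquad K_0:=\bigcup_{1\le t\le1+\gamma}t^{-1}\big(\bv+\gamma Z(\bY)\big).
\end{gathered}
\end{equation}

If $\bY$ is uniform on a sphere centred at $\zero$, with radius chosen so that $G_0=1$, then $A_0=1$ and $K_0=\gamma Z(\bY)$. This settles the case $\tau=1$.

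Next fix $c\ge0$, and let $\bY$ take the values $(d+1)\be_1,\dots,(d+1)\be_d$ and $(d+1)c\one$ with equal probabilities. Then $\bv=(1+c)\one$ and
\[
Z(\bY)=[0,1]^d+[\zero,c\one]=\big\{\bz:\min_jz_j\ge0,\ \max_jz_j\le1+c,\ \max_jz_j-\min_jz_j\le1\big\}.
\]
The determinant formula gives $G_0=1+dc$ and $A_0=1+d(1+2c)$.

To find the volume of $K_0$, write a point as $\bx=m\one+\gamma\bw$ with $\min_jw_j=0$, and put $h=\max_jw_j$. Then $t\bx\in\bv+\gamma Z(\bY)$ if and only if
\[
th\le1\qquad\text{and}\qquad\frac{1+c}{t}\le m\le\frac{(1+c)(1+\gamma)}{t}-\gamma h.
\]
Under the first condition the interval for $m$ is nonempty, and its endpoints decrease continuously in $t$. Taking the union over $1\le t\le1/\max\{h,r\}$, we see that $\bx\in K_0$ if and only if
\[
h\le1\qquad\text{and}\qquad(1+c)\max\{h,r\}\le m\le(1+c)(1+\gamma)-\gamma h.
\]
The vector $\bw$ ranges over the $d$ faces $\{w_j=0\}$ of $[0,1]^d$. On each of them $d\bx=\gamma^{d-1}\,dm\,d\bw$ and $\int\max\{h,a\}\,d\bw=1-(1-a^d)/d$ for $a\in[0,1]$. Using this with $a=0$ and $a=r$, we get
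\[
\Vol_d[K_0]=\gamma^{d-1}\big\{d(1+c)\gamma-(d-1)\gamma+(1+c)(1-r^d)\big\}
=\gamma^d\big\{G_0+\theta(A_0-G_0)\big\}.
\]

After rescaling by $G_0^{-1/d}$, this proves the claim for $\tau=1+d(1+c)/(1+dc)$. The value $c=0$ gives $\tau=d+1$ and needs no rescaling, so the vectors are nonnegative with mean $\one$. If $d\ge2$, the values $c>0$ give all $\tau\in\oo{2,d+1}$, and $\tau=2$ follows by a diagonal argument as $c\to\infty$. In that argument it suffices to obtain convergence at rational levels, because the volumes are monotone in $\alpha$ and the limit is continuous.
\end{proof}

\begin{corollary}
\label{cor:sharp}
Fix $d\ge1$ and $\alpha\in\oo{0,1/2}$. Suppose that $a,b\in\R$ satisfy $\Vol_d[\EX]\le aG(\bX)+bA(\bX)$ for all $\bX\in\Ld$. Then
\[
\gamma^d\big\{(1-\theta)G(\bX)+\theta A(\bX)\big\}\le aG(\bX)+bA(\bX)\qquad\text{for all }\bX\in\Ld.
\]
Moreover, none of the constants in the upper bounds~\eqref{eq:gini}, \eqref{eq:mad} and~\eqref{eq:means} can be lowered.
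\end{corollary}

\begin{proof}
Proposition~\ref{prop:sharp} gives $\gamma^d(1-\theta+\theta\tau)\le a+b\tau$ for $\tau=1$ and $\tau=d+1$, hence for all $\tau$ in between. The first claim follows from~\eqref{eq:ratio}. The sequence with $\tau=d+1$ shows that the constants in~\eqref{eq:gini} and~\eqref{eq:means} are optimal. The sequence with $\tau=1$ does the same for~\eqref{eq:mad}, since it gives equality in~\eqref{eq:urysohn}.
\end{proof}

In particular, the constant $\KG(d)$ of~\cite{CT} is the best possible one in~\eqref{eq:CT2}. The gain over that estimate necessarily comes from using a finer measure of dispersion.

\section{Star-shaped sets and expectile-based inequality indices}
\label{sec:indices}

The extremal sequences of Proposition~\ref{prop:sharp} do not depend on the level. For this reason the upper bounds remain sharp after integration over $\alpha$.

\subsection{The multivariate expectile star-shaped set}

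The expectile star-shaped set $\cE^d_{\bX}$ of~\cite{CT} is the closure of $\{(\alpha,\alpha\bz):0<\alpha\le1/2,\ \bz\in\EX\}$. Its volume is $\int_0^{1/2}\alpha^d\Vol_d[\EX]\,d\alpha$. Define
\[
\lambda_d=\int_0^{1/2}\alpha^d\,\mathsf{C}_d(\alpha)\,d\alpha=\int_0^{1/2}(1-2\alpha)^d\sum_{j=0}^d\Big(\frac{\alpha}{1-\alpha}\Big)^jd\alpha.
\]

\begin{corollary}
\label{cor:star}
Let $\bX\in\Ld$ be full-dimensional. Then
\[
\Vol_{d+1}\big[\cE^d_{\bX}\big]<\frac{G(\bX)}{2(d+1)}+\Big(\lambda_d-\frac1{2(d+1)}\Big)\frac{A(\bX)-G(\bX)}{d}\le\lambda_d\,G(\bX).
\]
If $\bX$ is also nonnegative, then $\Vol_{d+1}[\cE^d_{\bX}]<\lambda_d\prod_j\bE[X_j]$. In both cases the constant $\lambda_d$ is optimal.
\end{corollary}

\begin{proof}
Multiply the upper bound in~\eqref{eq:main} by $\alpha^d$ and integrate, noting that $\int_0^{1/2}(\alpha\gamma)^d\,d\alpha=1/(2(d+1))$. Then apply~\eqref{eq:ratio} and~\eqref{eq:box}. Optimality follows from Proposition~\ref{prop:sharp} with $\tau=d+1$ and Fatou's lemma.
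\end{proof}

The value $\lambda_1=1-\ln2$ is the sharp constant found in~\cite{CT}, but it now multiplies half the Gini mean difference instead of the mean. For $d=2$, the substitution $u=1-\alpha$ gives
\[
\lambda_2=\int_{1/2}^1\Big(4u^2-8u+9-\frac5u+\frac1{u^2}\Big)du=\frac{11}3-5\ln2\approx0.201,
\]
which replaces the constant $3-4\ln2\approx0.227$ of~\cite[Corollary~5.2]{CT}.

\subsection{Exact normalization of the indices}

Let $\psi\colon[0,1/2]\to\R_+$ be measurable, and put
\[
\kappa^+_{\psi,d}=\int_0^{1/2}\psi(\alpha)\,\gamma^d(1+r)^d\,d\alpha,\qquad
\kappa^*_{\psi,d}=\int_0^{1/2}\psi(\alpha)\,\mathsf{C}_d(\alpha)\,d\alpha.
\]
Assume that $0<\kappa^+_{\psi,d}<\infty$. Then $0<\kappa^*_{\psi,d}\le\kappa^+_{\psi,d}$, and the second inequality is strict exactly when $d\ge2$. For a nonnegative $\bX\in\Ld$ with positive marginal means, let $\widetilde{\bX}$ have components $X_j/\bE[X_j]$. The index of~\cite[Section~5.3]{CT} and its renormalized version are
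\[
I^e_{\psi,d}(\bX)=\frac1{\kappa^+_{\psi,d}}\int_0^{1/2}\psi(\alpha)\Vol_d\big[E^d_{\widetilde{\bX}}(\alpha)\big]\,d\alpha,
\qquad
J^e_{\psi,d}(\bX)=\frac{\kappa^+_{\psi,d}}{\kappa^*_{\psi,d}}\,I^e_{\psi,d}(\bX).
\]
Being proportional, they share the same invariance and ordering properties. The set $\LZ(\widetilde{\bX})$ is the Lorenz zonoid of $\bX$, and for $d=1$ its volume $G(\widetilde{\bX})$ is the Gini index.

\begin{proposition}
\label{prop:index}
Assume that $0<\kappa^+_{\psi,d}<\infty$. On the nonnegative integrable vectors with positive marginal means,
\[
J^e_{\psi,d}(\bX)\le G(\widetilde{\bX}),
\]
with strict inequality if $\bX$ is full-dimensional. The range of $J^e_{\psi,d}$ on this class is exactly $[0,1[$. Equivalently, the range of $I^e_{\psi,d}$ is exactly $[0,\kappa^*_{\psi,d}/\kappa^+_{\psi,d}[$.
\end{proposition}

\begin{proof}
The inequality follows by integrating~\eqref{eq:gini}; both sides vanish if $\bX$ is not full-dimensional. With~\eqref{eq:box} it gives $J^e_{\psi,d}<1$. By Fatou's lemma, the index tends to $1$ along the sequence of Proposition~\ref{prop:sharp} with $\tau=d+1$. Finally, replacing $\widetilde{\bX}$ by $(1-t)\one+t\widetilde{\bX}$, with $t\in[0,1]$, multiplies the index by $t^d$. Hence every value in $[0,1[$ is taken.
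\end{proof}

\begin{remark}
For $d\ge2$, no admissible weight allows $I^e_{\psi,d}$ to approach $1$. For the weight $\psi(\alpha)=\alpha^d$ singled out in~\cite{CT}, its supremum is $\lambda_d/\kappa^+_{\psi,d}$. This is about $0.884$ for $d=2$ and tends to $1/2$ as $d\to\infty$. Indeed, the bounds $1\le\sum_{j=0}^dr^j\le1/(1-2\alpha)$ give $1/(2(d+1))\le\lambda_d\le1/(2d)$. On the other hand, the substitution $w=(1-2\alpha)/(1-\alpha)$ gives $\kappa^+_{\psi,d}=\int_0^1w^d(2-w)^{-2}\,dw\sim1/d$.
\end{remark}

\section{Finite populations}
\label{sec:finite}

In a population of size $n$, no nonempty group has probability below $1/n$, so the extremal sequences above are not available. We now find the optimal versions of~\eqref{eq:means} and of the upper bound in~\eqref{eq:gini} for fixed $n$.

Throughout this section $n>d$, and $\bX$ has the empirical law $\frac1n\sum_{i=1}^n\delta_{\bx_i}$ of points $\bx_1,\dots,\bx_n\in\R^d$, which need not be distinct. Then $\LZ(\bX)=\frac1n\sum_{i=1}^n[\zero,(1,\bx_i)]$. The following estimate takes the place of Proposition~\ref{prop:comparison}. It is proved in Appendix~\ref{sec:appendix}.

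\begin{proposition}
\label{prop:height}
Let $\bX$ be as above and full-dimensional, and let $S$ be the first coordinate of a uniform point of $\LZ(\bX)$. Let $T=(n-d)U_0+U_1+\dots+U_d$, where the $U_i$ are independent and uniform on $[0,1]$. Then
\[
\bE\big[q^{\,nS}\big]\le\bE\big[q^{\,T}\big]\qquad\text{for every }q>0,
\]
with equality if $n-d$ of the points coincide.
\end{proposition}

For $\alpha\in\oo{0,1/2}$, define
\[
\mathsf{C}_{d,n}(\alpha)=\gamma^{d-1}\bigg\{\frac{1+\gamma}{\prod_{i=1}^d(1+i\gamma/n)}-\frac1{\prod_{i=1}^d(1+\gamma-i\gamma/n)}\bigg\}.
\]
This number is positive and tends to $\mathsf{C}_d(\alpha)$ as $n\to\infty$.

\begin{theorem}
\label{thm:finite}
Let $\bX$ have the empirical law of $n>d$ points of $\R^d$, and let $\alpha\in\oo{0,1/2}$. Then
\begin{equation}
\label{eq:finite-gini}
\Vol_d\big[\EX\big]\le\frac{n}{n-d}\,\mathsf{C}_{d,n}(\alpha)\,G(\bX),
\end{equation}
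with equality if $n-d$ of the points coincide. If $\bX$ is nonnegative with positive marginal means, then
\begin{equation}
\label{eq:finite-means}
\Vol_d\big[\EX\big]\le\mathsf{C}_{d,n}(\alpha)\prod_{j=1}^d\bE[X_j].
\end{equation}
Equality holds in~\eqref{eq:finite-means} if and only if each coordinate is nonzero for exactly one of the $n$ individuals, and these $d$ individuals are distinct.
\end{theorem}

\begin{proof}
For~\eqref{eq:finite-gini} we may assume that $\bX$ is centred and full-dimensional. The projective map
\[
\Phi(s,\bz)=\Big(\frac1{1+\gamma s},\frac{\gamma\bz}{1+\gamma s}\Big)
\]
is injective, and its Jacobian has absolute value $\gamma^{d+1}(1+\gamma s)^{-d-2}$. By Proposition~\ref{prop:dual}, the convex body $\Phi(\LZ(\bX))$ projects onto $\EX$ when the first coordinate is dropped. The length of its fibres is a concave function on $\EX$, equal to $1-r=\gamma/(1+\gamma)$ at $\zero$. Thus~\eqref{eq:cone} gives, with $S$ as in Proposition~\ref{prop:height},
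\begin{equation}
\label{eq:RS}
\Vol_d\big[\EX\big]\le(d+1)(1+\gamma)\,\gamma^d\,G(\bX)\,\bE\big[(1+\gamma S)^{-d-2}\big].
\end{equation}

Put $\eta=\gamma/n$. By the identity $y^{-k-1}=\frac1{k!}\int_0^\infty t^ke^{-ty}\,dt$, the function $s\mapsto(1+\gamma s)^{-d-2}$ is a positive mixture of exponentials. Proposition~\ref{prop:height} therefore yields
\begin{equation}
\label{eq:ST}
\bE\big[(1+\gamma S)^{-d-2}\big]\le\bE\big[(1+\eta T)^{-d-2}\big].
\end{equation}
The same identity and Euler's beta integral give, for $y>0$,
\[
R(y):=\bE\big[(y+\eta U_1+\dots+\eta U_d)^{-d-1}\big]=\frac1{d!\,\eta^d}\int_0^\infty e^{-ty}(1-e^{-\eta t})^d\,dt=\prod_{i=0}^d\frac1{y+i\eta}.
\]
Integrating first with respect to $U_0$, we obtain
\[
\bE\big[(1+\eta T)^{-d-2}\big]=\frac{R(1)-R(1+\gamma-d\eta)}{(d+1)(n-d)\,\eta}
=\frac{n}{n-d}\cdot\frac{\mathsf{C}_{d,n}(\alpha)}{(d+1)(1+\gamma)\gamma^d}.
\]
Together with~\eqref{eq:RS} and~\eqref{eq:ST}, this proves~\eqref{eq:finite-gini}.

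Suppose that $n-d$ of the points coincide. Then~\eqref{eq:ST} is an equality. Furthermore, $\bX$ takes $d+1$ affinely independent values, so $\LZ(\bX)$ is a parallelepiped with opposite vertices $(0,\zero)$ and $(1,\zero)$. It is the intersection of two convex cones with these apexes. Hence it meets each half-plane $\{(s,t\bu):s\in\R,\ t\ge0\}$ in a triangle with base $[0,1]\times\{\zero\}$. The map $\Phi$ sends this triangle to a triangle in the same half-plane with base $[r,1]\times\{\zero\}$. The fibre length thus decreases linearly to $0$ along every radius, and~\eqref{eq:RS} is an equality too.

For~\eqref{eq:finite-means} we may assume that $\bX$ is nonnegative with mean $\one$. Let $a_{ji}$ be the $j$-th coordinate of $\bx_i/n$, so that each $a_j=(a_{j1},\dots,a_{jn})$ is a probability vector. For $I\subseteq\{1,\dots,n\}$ with $|I|=d+1$, let $D_I$ be the minor, with columns in $I$, of the matrix with rows $(1,\dots,1),a_1,\dots,a_d$. The determinant formula and multilinearity give
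\[
n\,G(\bX)=\sum_I|D_I|,\qquad D_I=\sum_{i_1,\dots,i_d}\sigma_I(i_1,\dots,i_d)\,a_{1i_1}\cdots a_{di_d}.
\]
Here $\sigma_I(i_1,\dots,i_d)$ is the same minor with each $a_j$ replaced by the $i_j$-th basis vector of $\R^n$. It equals $\pm1$ if $i_1,\dots,i_d$ are distinct elements of $I$, and $0$ otherwise. Any $d$ distinct indices lie in exactly $n-d$ sets $I$. Therefore
\begin{equation}
\label{eq:Gn}
n\,G(\bX)\le(n-d)\sum_{i_1,\dots,i_d\text{ distinct}}a_{1i_1}\cdots a_{di_d}\le n-d,
\end{equation}
and~\eqref{eq:finite-means} follows from~\eqref{eq:finite-gini}.

Equality in~\eqref{eq:finite-means} forces equality throughout~\eqref{eq:Gn}. The second equality means that the $a_j$ have disjoint supports. Suppose that one of these supports, say that of $a_1$, contains two indices $i_1\ne i_1'$. Choose $i_j$ in the support of $a_j$ for $j\ge2$, and take $I=\{i_1,i_1',i_2,\dots,i_d\}$. Exchanging two columns shows that $\sigma_I(i_1,i_2,\dots,i_d)=-\sigma_I(i_1',i_2,\dots,i_d)$. Then $D_I$ contains nonzero terms of opposite signs, and the first inequality in~\eqref{eq:Gn} is strict, a contradiction. So the $a_j$ are distinct basis vectors. Conversely, in that case~\eqref{eq:Gn} is an equality. Since $n-d$ of the points are then $\zero$, \eqref{eq:finite-gini} is an equality as well.
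\end{proof}

The maximizers in~\eqref{eq:finite-means} are the same at every level. For each weight with $0<\kappa^+_{\psi,d}<\infty$, they are therefore exactly the populations of size $n$ with the largest index $J^e_{\psi,d}$. The largest value is $\int_0^{1/2}\psi(\alpha)\mathsf{C}_{d,n}(\alpha)\,d\alpha/\kappa^*_{\psi,d}$.

\section{Conclusions}
\label{sec:conclusions}

The two volume estimates of~\cite{CT} follow from the two extreme cases, $A/G\to1$ and $A/G=d+1$, of one affine invariant inequality. This inequality fixes the scale of the integrated expectile indices and places them below the volume of the Lorenz zonoid.

Three questions are not settled here. Proposition~\ref{prop:sharp} does not cover the ratios $1<A/G<2$, where a nonlinear bound may do better than~\eqref{eq:main}. We have not determined the best constant in the lower bound of~\eqref{eq:main} for $d\ge2$. Finally, Theorem~\ref{thm:finite} does not involve $A$, and it would be of interest to find a version for fixed $n$ that uses both $G$ and $A$.

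\appendix

\section{Proof of Proposition~\ref{prop:height}}
\label{sec:appendix}

We count the simplices that contain a given point by means of the polytope of its convex representations. This is a standard use of Gale duality (see~\cite{Welzl}), and it is applied in~\cite{GY} to the closely related polynomials of flat vector arrangements. The argument below does not depend on those papers.

Both $nS$ and $T$ are symmetric about $n/2$, so it suffices to consider $q>1$. Put $\bv_i=(1,\bx_i)$ and $P=n\LZ(\bX)=\sum_i[\zero,\bv_i]$. For $I\subseteq\{1,\dots,n\}$, let $V_I=\Vol_d[\conv\{\bx_i:i\in I\}]$; this is zero if $|I|\le d$.

Consider sets $C\subset\R\times\R^d$ that are the sum of a polytope and of some of the rays $-\R_+\bv_i$, and define $F(C)=\int_Cq^t\,dt\,d\bz$. The integral is finite, because $t$ is bounded above on $C$ and the sections of $C$ grow at most polynomially as $t\to-\infty$. Parametrize by $t$ a line that is parallel to $\bv_i$ and meets $C$. Its intersection with $C$ is a closed interval with a finite upper endpoint $b$. On this line, $C+[\zero,\bv_i]$ is obtained by adjoining $]b,b+1]$, while $C-\R_+\bv_i$ is $]-\infty,b]$. Since $\int_b^{b+1}q^t\,dt=(q-1)\int_{-\infty}^bq^t\,dt$, Fubini's theorem gives
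\[
F\big(C+[\zero,\bv_i]\big)=F(C)+(q-1)\,F\big(C-\R_+\bv_i\big).
\]
We apply this identity to the $n$ segments of $P$ in turn. The section of $-\cone\{\bv_i:i\in I\}$ at height $-t<0$ has volume $t^dV_I$, and hence
\begin{equation}
\label{eq:F}
F(P)=\sum_I(q-1)^{|I|}F\big(-\cone\{\bv_i:i\in I\}\big)=\frac{d!}{(\ln q)^{d+1}}\sum_I(q-1)^{|I|}\,V_I.
\end{equation}
Letting $q\downarrow1$ recovers the formula $\Vol_{d+1}[P]=d!\,W$, where $W=\sum_{|J|=d+1}V_J$.

We claim that, if $|I|=d+1+k$ with $k\ge0$, then
\begin{equation}
\label{eq:cover}
(k+1)\,V_I\le\sum_{J\subseteq I,\ |J|=d+1}V_J.
\end{equation}
Assume that $V_I>0$. Almost every $\by\in\conv\{\bx_i:i\in I\}$ is an interior point that does not lie in the convex hull of $d$ or fewer of the $\bx_i$. For such a point, the polytope
\[
\Big\{\bw\in\R_+^I:\sum_{i\in I}w_i\bv_i=(1,\by)\Big\}
\]
contains a vector with positive entries, and the $\bv_i$, $i\in I$, span $\R^{d+1}$. The polytope therefore has dimension $k$ and at least $k+1$ vertices. The support of a vertex indexes linearly independent vectors $\bv_i$, so it determines the vertex. By the choice of $\by$, it has exactly $d+1$ elements. Thus $\by$ lies in at least $k+1$ of the simplices on the right of~\eqref{eq:cover}, and integration over $\by$ proves the claim.

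Summing~\eqref{eq:cover} over all sets $I$ of the same size, we get
\[
\sum_{|I|=d+1+k}V_I\le\frac1{k+1}\binom{n-d-1}{k}W=\frac1{n-d}\binom{n-d}{k+1}W.
\]
Inserting this in~\eqref{eq:F} and using the binomial theorem gives
\[
\bE\big[q^{\,nS}\big]=\frac{F(P)}{d!\,W}\le\Big(\frac{q-1}{\ln q}\Big)^d\,\frac{q^{\,n-d}-1}{(n-d)\ln q}=\bE\big[q^{\,T}\big].
\]

Finally, suppose that $n-d$ of the points coincide. If $V_I=0$, both sides of~\eqref{eq:cover} vanish. If $V_I>0$, then $I$ indexes the $d$ remaining points and $k+1$ copies of the repeated one. Exactly $k+1$ terms on the right of~\eqref{eq:cover} are then nonzero, and each equals $V_I$. Hence equality holds throughout. \qed

\end{document}
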